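\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\biboptions{numbers,sort&compress}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\hP}{\hat{\mathbf{P}}}
\newcommand{\Pleft}{\mathbf{P}_{l,\omega}}
\newcommand{\Pright}{\mathbf{P}_{r,\omega}}
\newcommand{\ve}{\mathbf{e}}
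\newcommand{\vf}{\mathbf{f}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\begin{document}
\begin{frontmatter}

\title{A short proof of the condition number bound for a
parallel-in-time preconditioner for the $\theta$-method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huang, Fung, Hon and Lin precondition the all-at-once system of the
$\theta$-method, $\frac12\le\theta\le1$, by replacing its symmetric positive
definite spatial matrix with a scaled, spectrally equivalent one. Their main
theorem bounds the condition number of the two-sided preconditioned matrix
independently of the matrix size. We give a short, self-contained proof of this
theorem, with the same constant for every positive scaling parameter. The
symmetric part of the temporal matrix is shown to be positive semidefinite by one
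identity for its inverse. A single application of the Cauchy--Schwarz inequality
then bounds the largest and smallest singular values together. Under the same
assumptions, the argument also yields a size-independent linear convergence
estimate for unrestarted GMRES applied to the two-sided system.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This note concerns the evolutionary problem
\begin{equation}\label{pde}
\left\{
\begin{aligned}
&\partial_t u=\mathcal{L}u+f &&\text{in }\Omega\times(0,T],\\
&u=0 &&\text{on }\partial\Omega\times(0,T],\\
&u(\cdot,0)=\psi &&\text{in }\Omega\subset\mathbb{R}^d,
\end{aligned}
\right.
\end{equation}
in the case where $-\mathcal{L}$ is discretized by a symmetric positive definite
(SPD) matrix $\bG$. Variable coefficient diffusion operators and Riesz fractional
operators are the standard examples.

All-at-once methods compute every time level of \eqref{pde} from one linear
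system, and their efficiency depends on the preconditioner. One approach
approximates the temporal matrix, as in the block circulant preconditioners of
McDonald et al.\ \cite{MPW} and of Lin and Ng \cite{LN}. Another keeps the
temporal matrix and replaces $\bG$ by a matrix that is cheap to diagonalize.
Lin et al.\ \cite{LNZ} used the second approach in two-sided form for
time-fractional diffusion and bounded the resulting condition number uniformly;
see also Zhao et al.\ \cite{ZWGL}. Lin et al.\ \cite{LDH} later controlled the
residuals of the generalized minimal residual (GMRES) method for the cheaper
one-sided form by those for the two-sided form. Huang et al.\ \cite{HFHL} carried
both results over to the $\theta$-method with $\theta\in[\frac12,1]$. More
recently, Khan et al.\ \cite{KIKST} studied asymptotic spectral distributions for
a related preconditioner with a nonsymmetric spatial matrix.

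The proofs of the condition number bound that we know, namely those of
\cite[Theorem~4]{LNZ}, \cite[Theorem~7]{LDH} and \cite[Theorem~3.2]{HFHL}, follow
one plan. They factor $\bG^{1/2}$ out of the coefficient matrix and expand two
Gram matrices into three Kronecker products each. The terms are compared in pairs,
using the order reversal of matrix inversion, and the comparisons are merged by an
inequality for ratios of sums. For the $\theta$-method, one must also show that
the temporal matrix has a positive semidefinite symmetric part. In
\cite[Lemma~3.4]{HFHL} this takes three cases, which use respectively a
tridiagonal eigenvalue formula, a Fourier factorization, and the
Kac--Murdock--Szeg\H{o} symbol together with the Grenander--Szeg\H{o} theorem.

We replace both parts of that proof. The inverse of the temporal matrix has a
symmetric part equal to a rank-one matrix plus a multiple of the identity, which
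settles all $\theta\in[\frac12,1]$ at once. Next, the preconditioned matrix has
the form $(\bI+\bK)^{-1}(\bB+\bK)$, with $\bB$ SPD and $\bK+\bK^{\top}$ positive
semidefinite. If it maps $\vx$ to $\vy$, then taking an inner product with
$\vy-\vx$ eliminates $\bK$. What remains is a quadratic inequality for
$\|\vy\|_2$, whose two roots are the required lower and upper bounds.

The theorem is that of \cite{HFHL}, and the tools are classical. Testing with a
difference is the usual argument for resolvents of monotone operators, which goes
back to Minty \cite{Minty}; see \cite[Section~3.3]{CV} for variable metrics. Our
identity for the temporal matrix is a matrix form of the energy identity of the
$\theta$-method, familiar from $G$-stability theory \cite{Dahlquist}. The
contribution here is the short derivation of the full bound from these tools, and
the GMRES estimate that comes with it.

Section~\ref{sec:system} sets up the linear system. Section~\ref{sec:main} defines
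the preconditioners and contains all the proofs, and Section~\ref{sec:con}
concludes.

\section{Fully discretized all-at-once system}\label{sec:system}

Fix $\theta\in[\frac12,1]$, let $\bG\in\mathbb{R}^{N\times N}$ be SPD, and take
$M$ time steps of length $\Delta t=T/M$. The $\theta$-method for \eqref{pde} reads
\begin{equation*}
\frac{\vu^m-\vu^{m-1}}{\Delta t}
+\bG\bigl(\theta\vu^m+(1-\theta)\vu^{m-1}\bigr)=\vf^{m,\theta},
\qquad m=1,\dots,M,
\end{equation*}
where $\vf^{m,\theta}$ samples the source term. Introduce the $M\times M$ matrices
\begin{equation*}
\bT=\begin{bmatrix}1&&&\\-1&1&&\\&\ddots&\ddots&\\&&-1&1\end{bmatrix},
\qquad
\bH_\theta=\Delta t\begin{bmatrix}\theta&&&\\1-\theta&\theta&&\\
&\ddots&\ddots&\\&&1-\theta&\theta\end{bmatrix}.
\end{equation*}
When the unknowns are ordered with the time index running fastest, the $M$ steps
form one system with matrix $\bG\otimes\bH_\theta+\bI_N\otimes\bT$. Multiplication
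by $\bI_N\otimes\bH_\theta^{-1}$ turns it into
\begin{equation}\label{system}
\bA\vu=\vf,\qquad
\bA=\bG\otimes\bI_M+\bI_N\otimes\bQ_\theta,\qquad
\bQ_\theta=\bH_\theta^{-1}\bT,
\end{equation}
where $\vf$ collects the source and initial data.

\section{Main results}\label{sec:main}

We work under the hypotheses of \cite{HFHL}, except that $\bG$ need not be
Toeplitz.

\begin{assumption}\label{ass}
There are an SPD matrix $\hP\in\mathbb{R}^{N\times N}$ and positive constants
$\check c,\check a,\hat a$, independent of $M$ and $N$, such that
\begin{itemize}
\item[\bf(i)] $\lambda_{\min}(\hP)\ge\check c$;
\item[\bf(ii)] $\hP$ is diagonalized by a fast orthogonal transform;
\item[\bf(iii)] $\sigma(\hP^{-1}\bG)\subset[\check a,\hat a]$.
\end{itemize}
\end{assumption}

Examples are given in \cite[Section~3]{HFHL}. Part (ii) matters only for the
implementation, and part (i) only for the one-sided residuals.

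For $\omega>0$, the preconditioner of \cite{HFHL} and its two factors are
\begin{gather*}
\bP_\omega=\omega\hP\otimes\bI_M+\bI_N\otimes\bQ_\theta=\Pleft\Pright,\\
\Pleft=(\omega\hP)^{\frac12}\otimes\bI_M+(\omega\hP)^{-\frac12}\otimes\bQ_\theta,
\qquad
\Pright=(\omega\hP)^{\frac12}\otimes\bI_M.
\end{gather*}
They lead to the one-sided and two-sided systems
\begin{align}
\bP_\omega^{-1}\bA\vu&=\bP_\omega^{-1}\vf,\label{one}\\
\bZ\hat\vu&=\Pleft^{-1}\vf,\qquad
\bZ:=\Pleft^{-1}\bA\Pright^{-1},\quad \hat\vu=\Pright\vu.\label{two}
\end{align}
Write $\bI=\bI_{NM}$ and set
\begin{equation*}
\bB=\omega^{-1}\bigl(\hP^{-\frac12}\bG\hP^{-\frac12}\bigr)\otimes\bI_M,
\qquad
\bK=(\omega\hP)^{-1}\otimes\bQ_\theta.
\end{equation*}
Since $\bQ_\theta$ is triangular with positive diagonal, the eigenvalues of $\bA$
and $\bK$ are positive, so $\bA$ and $\bI+\bK$ are invertible. The identities
$\Pleft=\Pright(\bI+\bK)$ and $\bA=\Pright(\bB+\bK)\Pright$ give
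\begin{equation}\label{form}
\bZ=(\bI+\bK)^{-1}(\bB+\bK).
\end{equation}

We begin with the comparison of residuals from \cite[Theorem~3]{LDH} and
\cite[Theorem~3.1]{HFHL}, restating their argument with polynomials. It is not
needed for the condition number bound. Throughout, GMRES is unrestarted and run in
exact arithmetic.

\begin{lemma}[\cite{Saad}]\label{lem:gmres}
For a nonsingular real system with matrix $\mathbf{E}$ and initial residual
$\vr^0$, the $j$-th GMRES residual is the vector of least $2$-norm among all
$p(\mathbf{E})\vr^0$, where $p$ is a real polynomial with $\deg p\le j$ and
$p(0)=1$.
\end{lemma}

\begin{theorem}\label{thm:res}
Let Assumption~\ref{ass}\,{\rm(i)} hold and let $\omega>0$. Start GMRES for
\eqref{one} and \eqref{two} from $\vu^0$ and $\Pright\vu^0$, and call the $j$-th
residuals $\vr^j$ and $\hat\vr^j$, respectively. Then
$\|\vr^j\|_2\le(\omega\check c)^{-1/2}\|\hat\vr^j\|_2$.
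\end{theorem}

\begin{proof}
We have $\bP_\omega^{-1}\bA=\Pright^{-1}\bZ\Pright$ and
$\vr^0=\Pright^{-1}\hat\vr^0$. Take $p$ as in Lemma~\ref{lem:gmres} with
$\hat\vr^j=p(\bZ)\hat\vr^0$. Then
\begin{equation*}
\|\vr^j\|_2\le\|p(\bP_\omega^{-1}\bA)\vr^0\|_2
=\|\Pright^{-1}\hat\vr^j\|_2\le(\omega\check c)^{-1/2}\|\hat\vr^j\|_2.\qedhere
\end{equation*}
\end{proof}

The condition number bound needs one lemma. As usual, $\mathbf{X}\succeq\mathbf{Y}$
means that $\mathbf{X}-\mathbf{Y}$ is symmetric positive semidefinite.

\begin{lemma}\label{lem:Q}
If $\theta\in[\frac12,1]$, then $\bQ_\theta+\bQ_\theta^{\top}\succeq\bO$.
\end{lemma}

\begin{proof}
Since $\bH_\theta=\Delta t\,(\bI_M-(1-\theta)\bT)$, we have
$\bQ_\theta^{-1}=\Delta t\,(\bT^{-1}-(1-\theta)\bI_M)$. The matrix $\bT^{-1}$ has
ones on and below the diagonal and zeros above it. Hence, with
$\ve=(1,\dots,1)^{\top}$,
\begin{equation*}
\bQ_\theta^{-1}+\bQ_\theta^{-\top}
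=\Delta t\,\bigl(\ve\ve^{\top}+(2\theta-1)\bI_M\bigr)\succeq\bO.
\end{equation*}
Multiply by $\bQ_\theta$ on the left and by $\bQ_\theta^{\top}$ on the right.
\end{proof}

We now prove the main theorem of \cite{HFHL}.

\begin{theorem}\label{thm:main}
Let $\theta\in[\frac12,1]$, and let $\bG$ and $\hP$ be SPD and satisfy
Assumption~\ref{ass}\,{\rm(iii)}. Then, for every $\omega>0$,
\begin{equation*}
\sup_{M,N}\kappa_2\bigl(\Pleft^{-1}\bA\Pright^{-1}\bigr)\le\nu(\omega):=
\sqrt{\frac{\hat a\,\max\{\hat a/\omega,\ \omega/\check a\}}
{\check a\,\min\{\check a/\omega,\ \omega/\hat a\}}}.
\end{equation*}
The value of $\nu(\omega)$ is unchanged if $1$ is added to the entries of the
maximum and the minimum. Moreover,
$\min_{\omega>0}\nu(\omega)=\nu(\sqrt{\hat a\check a})=\hat a/\check a$.
\end{theorem}

\begin{proof}
Put $\mu=\max\{\hat a/\omega,\omega/\check a\}^{1/2}$. The two entries have product
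$\hat a/\check a$, so $\mu^2\ge\sqrt{\hat a/\check a}\ge1$, and
$\mu^2=\sqrt{\hat a/\check a}$ when $\omega=\sqrt{\hat a\check a}$. The minimum in
$\nu(\omega)$ equals $\mu^{-2}\le1$. Thus $\nu(\omega)=\mu^2\sqrt{\hat a/\check a}$,
and the last two assertions follow.

By (iii), the SPD matrix $\bB$ has its spectrum in
$[\check a/\omega,\hat a/\omega]\subset[\mu^{-2},\mu^2]$, and therefore
$\|\bB^{1/2}+\bB^{-1/2}\|_2\le\mu+\mu^{-1}$. By Lemma~\ref{lem:Q},
$\bK+\bK^{\top}=(\omega\hP)^{-1}\otimes(\bQ_\theta+\bQ_\theta^{\top})\succeq\bO$.

Let $\vx\in\mathbb{R}^{NM}$, $\vy=\bZ\vx$ and $\vz=\bB^{1/2}\vx$. By \eqref{form},
$\bB\vx-\vy=\bK(\vy-\vx)$, so $(\vy-\vx)^{\top}(\bB\vx-\vy)\ge0$. Expanding this
product gives
\begin{equation}\label{key}
\|\vy\|_2^2+\|\vz\|_2^2\le\vy^{\top}(\bI+\bB)\vx.
\end{equation}
The right-hand side equals $\vy^{\top}(\bB^{1/2}+\bB^{-1/2})\vz$, which is at most
$(\mu+\mu^{-1})\|\vy\|_2\|\vz\|_2$ by the Cauchy--Schwarz inequality. Hence
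\begin{equation*}
\bigl(\|\vy\|_2-\mu^{-1}\|\vz\|_2\bigr)\bigl(\|\vy\|_2-\mu\|\vz\|_2\bigr)\le0,
\end{equation*}
that is, $\mu^{-1}\|\vz\|_2\le\|\vy\|_2\le\mu\|\vz\|_2$. As
$\sqrt{\check a/\omega}\,\|\vx\|_2\le\|\vz\|_2\le\sqrt{\hat a/\omega}\,\|\vx\|_2$,
every singular value of $\bZ$ lies in
$[\mu^{-1}\sqrt{\check a/\omega},\ \mu\sqrt{\hat a/\omega}\,]$. Therefore
$\kappa_2(\bZ)\le\mu^2\sqrt{\hat a/\check a}=\nu(\omega)$.
\end{proof}

\begin{remark}
The proof uses only \eqref{form}, the spectral bounds on the SPD matrix $\bB$, and
$\bK+\bK^{\top}\succeq\bO$. The last condition by itself makes $\bI+\bK$
invertible. In particular, $\bQ_\theta$ may be replaced by any real matrix with a
positive semidefinite symmetric part, such as the time-fractional matrix of
\cite{LNZ,LDH}.
\end{remark}

A bound on the condition number does not by itself give a rate for GMRES. For
instance, GMRES can stagnate until the last step on a cyclic shift, whose
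condition number is one \cite{NRT}. Inequality \eqref{key} carries more
information. Combined with the one-step argument of Eisenstat et al.\ \cite{EES},
applied in a weighted norm, it gives the following estimate.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:main}, the GMRES residuals for
\eqref{two} satisfy
\begin{equation*}
\|\hat\vr^j\|_2\le C\rho^{\,j}\|\hat\vr^0\|_2,\qquad
C=\sqrt{\frac{\omega+\hat a}{\omega+\check a}},\quad
\rho=\sqrt{1-\frac{4\omega\check a}{(\omega+\check a)(\omega+\hat a)}}<1.
\end{equation*}
If Assumption~\ref{ass}\,{\rm(i)} also holds and the initial guesses are those of
Theorem~\ref{thm:res}, then the residuals for \eqref{one} satisfy
$\|\vr^j\|_2\le(\omega\check c)^{-1/2}C\rho^{\,j}\|\hat\vr^0\|_2$.
\end{corollary}

\begin{proof}
Let $\bW=\bI+\bB$, $\|\vx\|_{\bW}^2=\vx^{\top}\bW\vx$ and
$\gamma=2\omega/(\omega+\hat a)$. The spectral bounds on $\bB$ give
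$\gamma\bW\preceq2\bI$ and $\bB\succeq\frac{\check a}{\omega+\check a}\bW$. For
$\vy=\bZ\vx$, inequality \eqref{key} yields
\begin{align*}
\|\vx-\gamma\vy\|_{\bW}^2
&\le\|\vx\|_{\bW}^2-2\gamma\bigl(\|\vy\|_2^2+\vx^{\top}\bB\vx\bigr)
+\gamma^2\|\vy\|_{\bW}^2\\
&\le\|\vx\|_{\bW}^2-2\gamma\,\vx^{\top}\bB\vx\le\rho^2\|\vx\|_{\bW}^2.
\end{align*}
Since $\kappa_2(\bW)\le C^2$, it follows that
$\|(\bI-\gamma\bZ)^j\|_2\le C\rho^{\,j}$. Now use Lemma~\ref{lem:gmres} with
$p(t)=(1-\gamma t)^j$, and then Theorem~\ref{thm:res}.
\end{proof}

The one-sided estimate is relative to $\hat\vr^0=\Pright\vr^0$. Relative to $\vr^0$
itself, the same argument gives
$\|\vr^j\|_2\le\kappa_2(\hP)^{1/2}C\rho^{\,j}\|\vr^0\|_2$, in which the rate is
independent of the mesh but the prefactor need not be.

\section{Conclusions}\label{sec:con}

For $\theta\in[\frac12,1]$ and spectrally equivalent SPD matrices $\bG$ and $\hP$,
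the condition number bound of \cite{HFHL} follows, for every $\omega>0$ and with
the same constant, from an explicit formula for
$\bQ_\theta^{-1}+\bQ_\theta^{-\top}$ and the single inequality \eqref{key}. No case
distinction, Toeplitz spectral theory or expansion of Gram matrices is needed. The
same inequality shows that unrestarted GMRES for the two-sided system converges
linearly, with constants independent of $M$ and $N$.

\end{document}
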